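\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Convergence of Heterogeneous Network Formation:\\ A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meirom, Mannor and Orda state that their network formation game, with major and minor players, converges quickly and in any playing order to an asymptotically optimal network. We show that the theorem is false as printed, and give a short proof of a corrected version. The corrected version assumes that major players pay at least two per link, or that minor players pay at least two but less than a major player's weight. It also fixes a tie rule and places two restrictions on the moves of major players, neither of which can be omitted. We obtain the original cost bound, convergence within four rounds, and corrected conditions for reaching the network centered at a major player. A single monotone quantity replaces the phase-plane analysis of the original proof.
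\end{abstract}

\section{Introduction}

The Autonomous Systems (ASs) of the Internet choose their own connections, and they differ widely in importance. One would like to know whether such uncoordinated choices settle down, and whether the outcome is efficient.

Network formation games make these questions precise. In the game of Fabrikant et al.\ \cite{Fab}, a player pays for its links and for its distances to the others. Corbo and Parkes \cite{CP} studied the version in which a link needs the consent of both ends, as in the pairwise stability of Jackson and Wolinsky \cite{JW}. Kawald and Lenzner \cite{KL} showed that this bilateral game may fail to converge from a suitably chosen initial network.

Meirom, Mannor and Orda \cite{EC,MMO} introduced a set $T_A$ of major players, with weight $A$ and link price $c_A$, and a set $T_B$ of minor players, with weight $1$ and link price $c_B$. The network grows as the players arrive. Their main theorem (\cite[Theorem 26]{MMO}, \cite[Theorem 15]{EC}) makes three assertions for every playing order:
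\begin{itemize}
\item[a)] The network converges, and its social cost obeys an explicit, asymptotically optimal bound.
\item[b)] In the limit all minor players are leaves of one major player, provided that $A|T_A|>|T_B|$, or that the game opens with $k_0$ minor players followed by $k_A$ major players and $Ak_A>k_0+1$.
\item[c)] With $N$ players, convergence takes $O(N)$ turns if everyone plays once in $O(N)$ turns. In a random order, the convergence time has an exponential tail.
\end{itemize}
The only proof we know of is theirs. It lists the possible network structures, maps them to a two-dimensional dynamical system, and examines four regions of its phase plane, with adjustments for missing links and cross links.

The theorem cannot be proved at its printed strength, because it is false. Our contributions are the following.
\begin{itemize}
\item We prove a corrected theorem (Theorem \ref{thm:main}), assuming $c_A\ge2$ or $2\le c_B<A$, a fixed tie rule, and two restrictions on major players (Dynamic Rule \#3). Assertions a) and c) hold unchanged. So does b) if $c_B\ge A$. If $c_B<A$, it holds with $A$ in place of $A|T_A|$ and $Ak_A$.
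\item We show that for $2\le c_B<A$ the restrictions have no effect if the playing order is cyclic, or if $k_0$ lies outside the interval $(c_A,A+1)$ (Proposition \ref{prop:idle}).
\item We give a counterexample to b) as printed. We also exhibit endless cycles when either restriction is dropped, and when $c_A=c_B=3/2$.
\end{itemize}

We take from \cite{MMO} the picture of two competing stars and the expression that compares their centers. The simplification is that this one expression, once negative, never increases. Its value after the last arrival determines the limit, so no phase plane is needed. We use no result of \cite{EC,MMO}.

Section II presents the model and Section III the static computations. Section IV contains the proof and the counterexamples, and Section V concludes.

\section{Model}

There are $a=|T_A|\ge1$ major players and $b=|T_B|\ge1$ minor players, and $N=a+b$. A major player $i$ has weight $w_i=A$ and link price $c_i=c_A$. A minor player has $w_i=1$ and $c_i=c_B$. As in \cite{MMO}, we assume $1<c_A<A$ and $c_A\le c_B$, and write $c=(c_A+c_B)/2$.

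\begin{defn}
The cost of player $i$ is
\[
C(i)=c_i\deg(i)+\sum_j w_j\,d(i,j),
\]
where $d$ is the hop distance and $j$ ranges over the players present. The social cost is $\mathcal S=\sum_iC(i)$, and its minimum over all networks is $\mathcal S_{optimal}$.
\end{defn}

Players in different components are regarded as being at an arbitrarily large distance. A link between two components therefore benefits both of its ends. A network is \emph{stable} if no player gains by removing one of its links and no absent link strictly benefits both ends.

\section{Static Analysis}

\subsection{Costs and consent}

Following \cite{Fab}, we measure distances relative to two hops. If player $r$ has neighbor set $U$, then up to an additive constant its cost is
\begin{equation}\label{eq:f}
f(U)=\sum_{v\in U}(c_r-w_v)+\sum_v w_v\max\{d(r,v)-2,\,0\}.
\end{equation}

Suppose that $r$ offers a link to $v$. The \emph{gain} of $v$ is the resulting decrease in its weighted distances. A path from $v$ to a third player through the new link has length at least two. Hence $v$ gains only on $r$ and on players more than two hops away. Call $v$ \emph{central} if, with $r$ deleted, it is within two hops of every player. The gain of a central player is exactly $w_r(d(v,r)-1)$.

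\subsection{The two limit networks}

In both of the following networks the major players form a clique.
\begin{itemize}
\item In $G_A$, all minor players are leaves of one major player. This is the network called the optimal stable solution in \cite{MMO}.
\item In $G_B$, defined for $b\ge2$, one minor player has all the other minor players as leaves. It is linked to every major player if $c_B<A$, and to exactly one if $c_B\ge A$.
\end{itemize}

\begin{prop}\label{prop:cost}
Both $G_A$ and $G_B$ satisfy
\begin{equation}\label{eq:bound}
\mathcal S\le a(a-1)(c+A)+2c_Bb+(A+1)(3ab-a+b)+2(b-1)^2.
\end{equation}
For fixed $A,c_A,c_B$, they satisfy $\mathcal S/\mathcal S_{optimal}\to1$ as $b/a\to\infty$.
\end{prop}

\begin{IEEEproof}
Counting links and distances gives $\mathcal S=a(a-1)(c_A+A)+2(b-1)^2+R$, where
\[
R=\begin{cases}
2cb+2(b-1)+(A+1)(2ab-b)&\text{for }G_A,\\
2c+2c_B(b-1)+(A+1)(3ab-a-b)&\text{for }G_B,\ c_B\ge A,\\
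2ca+2c_B(b-1)+(A+1)(2ab-a)&\text{for }G_B,\ c_B<A.
\end{cases}
\]
Now (\ref{eq:bound}) follows from $c_A\le c\le c_B$, together with $2ca\le(A+1)ab$ in the last case. In any network, a minor player pays at least $2$ for each other minor player: either a distance of at least $2$, or $1+c_B$. Thus $\mathcal S_{optimal}\ge2b(b-1)$, while the right side of (\ref{eq:bound}) is $2b^2+O(ab+a^2)$.
\end{IEEEproof}

\section{Dynamic Analysis}

\subsection{Setup \& Definitions}

The network is initially empty. One player is active in each \emph{turn}, and a player joins the game at its first turn. Every player plays infinitely often. A \emph{round} is a stretch of consecutive turns in which every player plays at least once. We denote the first minor player to arrive by $x$, the first major player by $k$, and the number of minor players that arrive before $k$ by $k_0$.

\begin{defn}[Dynamic Rules \#1 and \#2a of \cite{MMO}]
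The active player makes a sequence of moves. Each move removes one of its links, or adds a link to a player $v$ whose gain at that moment exceeds $c_v$. Intermediate moves may raise the active player's cost, or disconnect it.
\end{defn}

The active player ends its turn at the cheapest outcome it can reach. In particular, it can always drop all its links and then impose a link on any one player. Ties are not specified in \cite{MMO}. We let a player stay put unless it can strictly improve. Among equally cheap improvements it prefers fewer links, and then partners that arrived earlier, in lexicographic order.

\begin{defn}[Dynamic Rule \#3]
(i) A major player first links to all the major players present, and never removes these links. (ii) Player $k$ does not remove the link $(k,x)$ while $x$ has a minor neighbor.
\end{defn}

The links in (i) are always accepted, since $A>c_A$. Rule \#3 is not a hypothesis in \cite{MMO}, although the proof there treats major players as in (i), and its principal case is that $(k,x)$ is present.

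\subsection{Basic Model -- Results}

Throughout this subsection Rules \#1, \#2a and \#3 apply, and
\begin{equation}\label{eq:H}
c_A\ge2\qquad\text{or}\qquad 2\le c_B<A.
\end{equation}
In either case $c_B\ge2$ and $A>2$.

The idea is as follows. The early minor players form a star around $x$, and then $x$ and $k$ compete for leaves. Either $x$ keeps them all, or it loses them all. In the second case no two minor players are linked any more, and the largest remaining star absorbs the others. One lemma handles each stage.

\begin{defn}
In a \emph{two-star network}, the major players form a clique and $x$ is linked to a set $D\ni k$ of them. Every other minor player is a leaf of $x$ (the set $S\ne\emptyset$) or of $k$ (the set $L$). Writing $e$ for the number of major players present outside $D$, we also require:
\begin{equation}\label{eq:inv}
\text{if }c_B\ge A\text{, then }D=\{k\};\qquad\text{if }c_B<A\text{ and }e>0\text{, then }|S|+1\le c_A.
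\end{equation}
The \emph{margin} of $x$ is
\[
\varphi=|S|+1-|L|-A(1+e).
\]
\end{defn}

\begin{lem}\label{lem:two}
A turn played in a two-star network yields a two-star network, except that $S$ may become empty. Players $x$ and $k$ do not move. Other major players leave $S$ and $L$ unchanged and do not decrease $e$. A minor player $r\ne x$ ends as a leaf of $x$ or of $k$, and for it $f(\{k\})-f(\{x\})=\varphi'$, where $\varphi'$ is the margin computed without $r$.
\end{lem}

\begin{IEEEproof}
We first note two consequences of (\ref{eq:inv}). If $e>0$, then $c_A\ge2$, by (\ref{eq:H}) and $S\neq\emptyset$. Moreover:
\begin{quote}
$(*)$ If $c_B<A$ and $e>0$, a minor player linked to one major player is refused by every other major player $j$.
\end{quote}
Indeed, $j$ gains one hop on the proposer, at most one on each member of $S$, and nothing else. This is at most $|S|+1\le c_A$.

\emph{Case 1: $r$ is major.} If $r=k$, it must keep its links to the clique, to $x$ and to $L$. Everyone is then within two hops, so by (\ref{eq:f}) a further link only adds cost.

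Let $r\ne k$. We omit the clique links from $f$, so that $U$ consists of minor players. Then $f(\emptyset)=|S|$ and $f(\{x\})=c_A-1$, and every nonempty $U$ has $f(U)\ge c_A-1$. If $c_B<A$, then $x$ accepts, so $r$ chooses between $\emptyset$ and $\{x\}$. It ends outside $D$ only if $|S|+1\le c_A$. If it was already present and outside $D$, it stays there by (\ref{eq:inv}). If $c_B\ge A$, then $x$ is central, gains only $A$, and refuses. For $x\notin U$ we have $f(U)\ge(c_A-1)|U|+|S|-|U|\ge f(\emptyset)$, so $r$ chooses $\emptyset$.

\emph{Case 2: $r=x$.} It must keep $S$ and at least one other link, and at present everyone is within two hops. If $c_B\ge A$, its single link to $k$ is optimal by (\ref{eq:f}). If $c_B<A$, an improvement needs more than $|D|$ major neighbors. This requires $e>0$, and then $(*)$ excludes it.

\emph{Case 3: $r\ne x$ is minor.} It starts with at most one link, and we claim that it never holds $x$ together with another neighbor. If $r$ has some other link, then $x$, being central, gains at most $2\le c_B$. If $r$ is linked only to $x$, then a player $v$ gains $d(v,x)$. This equals $1$ for $v\in D$, and is at most $2\le c_v$ otherwise. All these offers are refused.

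Now consider an outcome $U$ with $x\notin U$, containing $p$ major and $q$ minor players. Let $s=|S\setminus\{r\}|$. At least $s-q$ members of $S$ are three or more hops away, so
\[
f(U)\ge s+p(c_B-A)+q(c_B-2),\qquad\text{whereas}\qquad f(\{k\})=s+c_B-A.
\]
If $p=0$, then $U$ is strictly worse than $\{k\}$, since $A>2$. If $p=1$, or if $p\ge2$ and $c_B\ge A$, it is no better, and the tie rule favors $\{k\}$. If $c_B<A$, then $p\ge2$ cannot be reached. For $e>0$ this is $(*)$, and for $e=0$ a second major player is central and gains only $1$.

Hence $r$ chooses between $\{k\}$ and $\{x\}$. Since $f(\{x\})=c_B-1+Ae+|L\setminus\{r\}|$, the difference is $\varphi'$. Finally, $S$ grows only if $\varphi'\ge0$. Then $|S|+1\ge A>c_A$ before the turn, so $e=0$ if $c_B<A$, and (\ref{eq:inv}) is preserved.
\end{IEEEproof}

Call a connected network \emph{flat} if its major players form a nonempty clique and no link joins two minor players. When $S$ becomes empty, the network is flat.

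\begin{lem}\label{lem:flat}
A flat network remains flat. If all players have arrived, it becomes $G_A$ within two rounds and then does not change.
\end{lem}

\begin{IEEEproof}
An active major player must keep the minor players that have no other link. Everyone is then within two hops, so by (\ref{eq:f}) it holds no other link to a minor player.

Let $r$ be minor, and consider an outcome containing a minor player $y$. If the outcome also contains a major player, deleting $y$ saves $c_B\ge2$ and lengthens only the distance to $y$, by at most two. If it contains none, replacing $y$ by a major neighbor $j$ of $y$ saves at least $A-1$. The remaining minor players can then be deleted at no loss, which leaves the reachable outcome $\{j\}$. So $r$ ends with major neighbors only, and the network remains flat.

All major players are central, so they refuse $r$ while it is linked to one of them. Thus $r$ ends either with a subset of its old links or with a single link. Among single links, it prefers a major player with the most other minor neighbors.

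Suppose that all players have arrived. A minor player with two links at the end of the next round must have held both throughout that round. But either partner would have removed its link on its turn. So after this round all minor players are leaves. In the following round, the first minor player to play ends at a major player $h$ that then has strictly more leaves than any other. From then on the leaves of $h$ stay, and every other leaf moves to $h$.
\end{IEEEproof}

For $m\ge1$, set $W(m)=Am$ if $c_B\ge A$, and $W(m)=A$ if $c_B<A$.

\begin{thm}\label{thm:main}
Assume $c_A\ge2$ or $2\le c_B<A$. If the game obeys Dynamic Rules \#1, \#2a and \#3, with the tie rule above, then in any playing order:

a) The network converges to $G_A$ or $G_B$. The limit is stable and satisfies (\ref{eq:bound}). For fixed $A,c_A,c_B$, we have $\mathcal S/\mathcal S_{optimal}\to1$ as $b/a\to\infty$.

b) The limit is $G_A$ if at some time $m\ge1$ major players and fewer than $W(m)$ minor players are present. In particular, this holds if $W(a)>b$, or if the first $k_0$ minor players are followed by $k_A$ major players and $W(k_A)>k_0$.

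c) Convergence takes at most four rounds, hence $O(N)$ turns if every player plays once in $O(N)$ turns. If each active player is drawn independently and uniformly, the probability of not having converged by turn $t$ is at most $4N\exp(-\lfloor t/4\rfloor/N)$.
\end{thm}

\begin{IEEEproof}
If $k_0=0$, the network is flat from the start. Otherwise it is a star centered at $x$ up to and including the arrival of $k$. Indeed, $x$ cannot drop a leaf, and any other active player $r$ has $f(U)\ge(c_r-1)|U|\ge f(\{x\})$. So once $k$ has arrived, the network is flat or two-star, and the lemmas keep it so.

Consider the two-star stage. A player enters $L$ only if $\varphi'\le0$, and this leaves $\varphi=\varphi'-1\le-1$. While $\varphi\le-1$, a member of $L$ sees $\varphi'=\varphi+1\le0$ and stays, and every newly arriving minor player joins $L$. Major players and members of $S$ never raise $\varphi$. By induction, $L\ne\emptyset$ implies $\varphi\le-1$, and nobody leaves $L$. Therefore:
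\begin{quote}
$(**)$ The margin increases, or $S$ grows, only when a newcomer joins $S$, and this requires $\varphi\ge0$.
\end{quote}

Suppose that the network is still two-star after the first round, when all players have arrived.
\begin{itemize}
\item If $\varphi\ge1$, then $L=\emptyset$, and every member of $S$ sees $\varphi'=\varphi-1\ge0$ and stays. Since $|S|+1>A>c_A$, condition (\ref{eq:inv}) determines $D$. The network is $G_B$ and never changes.
\item If $\varphi<1$, this remains so by $(**)$. Every member of $S$ sees $\varphi'<0$ at its next turn and leaves. The network is flat after the second round.
\end{itemize}
By Lemma \ref{lem:flat}, a flat network becomes $G_A$ within two further rounds.

The limit is stable, because the removals that Rule \#3 forbids are unprofitable there. A clique link is worth at least $A>c_A$. In $G_B$, the link $(k,x)$ is either a bridge or worth $|S|+1>c_A$ to $k$. Proposition \ref{prop:cost} now gives a).

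At the time described in b), the network is flat, or it is two-star with $\varphi\le|S|+1-W(m)<0$. By $(**)$ the margin stays negative, so the limit is $G_A$.

For c), split the first $t$ turns into four blocks of $\lfloor t/4\rfloor$ turns. Each block fails to be a round with probability at most $N(1-1/N)^{\lfloor t/4\rfloor}$.
\end{IEEEproof}

This completes the proof of the corrected theorem. In many cases it describes the game without Rule \#3 as well.

\begin{prop}\label{prop:idle}
Assume (\ref{eq:H}). If $c_B<A$, omitting Rule \#3(i) does not change the play. Omitting Rule \#3(ii) can change the play only if $2<c_A\le c_B<A$ and $c_A<k_0<A+1$, and it never does so in a fixed cyclic order of the $N$ players.
\end{prop}

\begin{IEEEproof}
If $c_B<A$, every offer by a major player is accepted, and its cheapest outcomes include all the major players. So (i) has no effect.

For $k$ in a two-star network, no nonempty set of links into $S\cup\{x\}$ is better than $\{x\}$. The empty set is better only if $|D|\ge2$ and $|S|+1<c_A$. This forces $2<c_A\le c_B<A$, which we now assume.

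If $k_0\le c_A$, the margin is negative from the arrival of $k$. Then $S$ never grows, and no other major player joins $D$. If $\varphi\ge1$ at some time, as happens when $k_0\ge A+1$, then from that time on $e=0$, nobody leaves $S$, and $|S|+1>c_A$.

Finally, let the order be cyclic and $k_0<A+1$. If a player arriving after $k$ joins $S$, then $\varphi\ge1$ before the second turn of $k$. Otherwise $\varphi<1$ throughout, and all members of $S$ play and leave before that turn.
\end{IEEEproof}

\subsection{Counterexamples}

All the examples start from the empty network, obey Rules \#1 and \#2a, and satisfy the parameter assumptions of \cite{MMO}. In the first two, ties arise only between symmetric choices.

\begin{example}[The printed conditions in b) do not suffice]
Let $A=3$ and $c_A=c_B=5/2$. Five minor players arrive, followed by three major players. Both $Ak_A>k_0+1$ and $Aa>b$ hold, and Rule \#3 has no effect by Proposition \ref{prop:idle}. Every major player links to $x$, so $\varphi=5-3=2$ and the limit is $G_B$. In the notation of Proposition \ref{prop:cost}, it has $R=143$, while the stable network $G_A$ has $R=133$.
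\end{example}

\begin{example}[A cycle without Rule \#3(ii)]
Let $A=6$ and $c_A=c_B=7/2$. The minor players $x,u,v,y,y'$ arrive, then the major players $k,j$, and then a set $Z$ of twenty minor players. The result is the two-star network $G_0$ with $S=\{u,v,y,y'\}$, $L=Z$ and $D=\{k,j\}$. Now play $u,v,k,u,v,k$.

First $u$ and $v$ move to $k$, since the margin is negative. Then $k$ removes $(k,x)$, which is worth only $3$ to it. We claim that each $r\in\{u,v\}$ next chooses $\{k,x\}$, for which $f=0$. It reaches this outcome from $\{k\}$ as follows.
\begin{enumerate}
\item It links to $y$ and $y'$. Each comes one hop closer to $k$, and so gains at least $6$.
\item It drops $k$ and links to three members of $Z$. Each comes two hops closer to both $y$ and $y'$, and so gains at least $4$.
\item It links to $x$, which gains one hop on $r$ and on those three players, $4$ in total.
\item It drops those three players and links to $k$, which gains two hops on $r$ and one on each of $y,y'$, again $4$. Finally it drops $y$ and $y'$.
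\end{enumerate}
Every other reachable outcome has $f>0$. Without $k$, the set $Z$ contributes at least $20$ to $f$, and $j$ at least $-5/2$. Player $r$ cannot hold both $k$ and $j$, since the later of the two would gain at most $3$. With $k$ and no other major player, $f(\{k\})=5/2$, two or more minor neighbors give $f\ge5/2$, and a single minor neighbor other than $x$ leaves $y$ or $y'$ more than two hops away.

In the sixth turn, $k$ replaces its links to $u$ and $v$ by a link to $x$. This contributes $5/2$ to $f$, against $4$ for no link into $\{x,u,v,y,y'\}$ and at least $5$ for any other choice. The network is $G_0$ again.

Now let $x$, $j$ and the members of $Z$ play; they do not move. Repeat everything with the pairs $(u,v)$ and $(y,y')$ exchanged. Every player plays once in $34$ turns, and the network never converges. This refutes a) and c) as printed.
\end{example}

\begin{example}[A cycle without Rule \#3(i)]
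Let $A=3$, $c_A=2$ and $c_B=4$. Ten minor players arrive, followed by the major players $k$ and $j$. On each of its turns, $j$ isolates itself, imposes a link on $x$, and then links to $k$. This gives $f=1$ rather than $9$, in the notation of Case 1 of Lemma \ref{lem:two}. Let $x$ play next. It removes $(x,j)$, saving $c_B-A=1$. The network is now $G_B$ with $\varphi=4$, in which the other players do not move. This can be repeated forever.
\end{example}

\begin{example}[A cycle with cheap links, even under Rule \#3]
Let $A=3$ and $c_A=c_B=3/2$. The minor players $x,u,v$ arrive, followed by the major players $k,j$. The result is the triangle $x,k,j$ with $u,v$ as leaves of $x$, in which $x$ and $j$ do not move. Playing $u,v,k,u,v,k$ restores this network:
\[
\begin{array}{l|cccccc}
\text{active player}&u&v&k&u&v&k\\\hline
\text{its new neighbors}&\{k,v\}&\{k\}&\{j,u,v\}&\{k,x\}&\{k,x\}&\{j,x\}
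\end{array}
\]
The choices of $k$ follow directly from (\ref{eq:f}). In each of the other turns both major players are central, so the active player holds at most one of them. With none, $f>0$. With one major and $q$ minor neighbors, $f\ge(q-3)/2$. For $q=0$ we have $f\ge-1/2$, unless the major player is adjacent to all the other players, which happens only for $k$ in the second turn.

In the first, fourth and fifth turns the listed outcome has $f=-1$, and is therefore optimal. It is reached from $\{k\}$ by an offer to a minor player three hops away. The tie rule selects it. The only outcomes ranked ahead of it are $\{k,x\}$ and $\{j,x\}$ in the first turn, and these are unreachable because each consists of two adjacent central players.
\end{example}

\section{Conclusions}

When $c_A\ge2$ or $2\le c_B<A$, and under Rule \#3 and our tie rule, a single number decides whether the network gathers around its first minor player or around a major player. Both outcomes are asymptotically optimal and are reached within four rounds. The examples show that neither part of Rule \#3, nor the assumption on link prices, can simply be deleted.

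Two parts of the original statement are neither proved nor refuted here. One is the range $c_A<2$, $c_B\ge A$ under Rule \#3. The other is convergence in a uniformly random order outside the cases covered by Theorem \ref{thm:main} and Proposition \ref{prop:idle}, since our cycles use specially chosen orders.

\end{document}
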